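\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\title{Fiber Geometry and Sample Complexity for Compositional and Locally Invariant Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}^s}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
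\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Unif}{Unif}

\begin{document}
\maketitle

\begin{abstract}
A target $f=g\circ h$ with a $k$-dimensional feature map is constant on the fibers of $h$. We ask how much dimension reduction this constancy gives when the fibers are unknown and nothing bounds how they vary from one to the next. The target is $s$-H\"older on $\R^d$ and the design is arbitrary. Suppose first that the fibers fill a neighborhood of the data and are flat or, more generally, linear images of one fixed shape. Then $f$ can be estimated at the intrinsic rate $n^{-2s/(2s+k)}$, up to logarithms, with no norm bound on $g$ or $h$. This removes the ambient term from Hammond's risk bound for targets that factor through a nearest-point projection. We then discard the feature map and assume only that each data point is the center of some disc of codimension $k$ and fixed radius on which $f$ is constant. The ambient dimension still disappears from the exponent, but the effective dimension doubles: for every $s$ and every $d\ge2k$ it lies between $2k-\log_2k-4$ and $2k$. If the design is spread along the discs, the intrinsic rate returns for $s\le k/2$, and for large $k$ it fails beyond $s=k/2+O(\log k)$. If the discs may bend, the effective dimension for $s\le1$ is $d/2+k$, up to $O(1+\log k)$.
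\end{abstract}

\section{Introduction}

A common explanation for successful learning in high dimension is that, near any input, most directions do not affect the response. In a multi-index model these directions are the same everywhere. In projection models they are the normal spaces of an unknown manifold \citep{cloninger,wu-curve,wu-manifold}. In invariance-based methods they are the tangents to label-preserving transformations \citep{simard,rifai}. The guarantees known for such models use the additional structure that ties together the directions at different points. We study what remains without it.

\begin{quote}
\emph{If a target is constant in $d-k$ unknown directions near each data point, is it as easy to learn as a function of $k$ variables?}
\end{quote}

Our starting point is the work of \citet{hammond}. He writes a target $f_0\circ\pi$, where $\pi$ is the projection onto a $k$-manifold in $\R^d$, locally as $g(Ax+\Delta h(x))$, with a correction $\Delta h$ whose size $\eps$ is proportional to curvature. If $g$ and $\Delta h$ have smoothness $s_g$ and $s_h$, the nonparametric part of his risk bound is
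\begin{equation}
n^{-\frac{2s_g}{2s_g+k}}+\eps^{\frac{2d}{2s_h+d}}\,n^{-\frac{2s_h}{2s_h+d}} .
\label{eq:hammond}
\end{equation}
He attributes the second, ambient term to the learner's ignorance of the correction. He also makes two observations that suggested our question. The members of his class are nearly invariant along a $(d-k)$-dimensional subspace, but near-invariance does not imply membership. And for $k\ge2$, a single scalar target can behave differently from a representation that must serve all targets.

We find that this distinction between targets and representations decides the answer. Say that a model has \emph{effective dimension} $K$ if its minimax squared risk is $n^{-2s/(2s+K)}$ up to logarithms. We prove the following bounds on $K$, where $k_*=\max\{k,\,2k-\log_2k-4\}$ and the last three rows assume $d\ge2k$.

\begin{center}
\begin{tabular}{llll}
\toprule
The target is constant on & Lower bound & Upper bound & Result\\
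\midrule
the flat fibers of a representation & $k$ & $k$ & Thm.~\ref{thm:rep}, Cor.~\ref{cor:flat}\\
a flat disc at each data point & $k_*$ & $2k$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\
flat discs along which the data spread & $\max\{k,\frac{2sk_*}{2s+k}\}$ & $\max\{k,\frac{4sk}{2s+k}\}$ & Thm.~\ref{thm:spread}\\
a curved disc at each data point ($s\le1$) & $\frac d2+k-\frac12\log_2k-6$ & $\frac d2+k$ & Thm.~\ref{thm:curved}\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Why this matters.}
Counting the directions that matter locally gives the right exponent for a representation with flat fibers, however irregular it is. For a single target, the same count is too small by a factor that tends to two. In neither case does $d$ enter the exponent. It enters when the fibers themselves are allowed to bend.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the intrinsic rate, for every smoothness and every design, for representations whose fibers are linear images of a fixed shape. The fibers need not be normal to a manifold and may turn arbitrarily fast.
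\item We show that flat invariance at the data points alone bounds the effective dimension by $2k$, and we determine the cost of an invariance defect in the sup norm.
\item We show that the factor two cannot be improved, by constructing a large family of pairs of flats from nested saddle surfaces.
\item We locate a transition near $s=k/2$ for designs that are spread along the discs, and give nearly matching bounds for curved discs.
\end{itemize}

\paragraph{Relation to prior work.}
The closest results concern nearest-point projections. \citet{cloninger} obtain intrinsic rates for $s\le1$. \citet{wu-manifold} obtain the intrinsic exponent for $s=2$, and give an efficient algorithm when the response has at least $k$ components and its differential has full rank outside finitely many points. Theorem~\ref{thm:rep} covers every $s$ and a much larger family of feature maps, although it gives no algorithm. We know of no earlier rates for the other three rows of the table.

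\section{Function priors and finite sieves}

\begin{assumption}[Data and smoothness]
Fix $1\le k<d$ and $s>0$. Put $m=d-k$, and let $\ell$ be the largest integer smaller than $s$. Let $\Hs$ be the set of $f:\R^d\to\R$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $1$, and whose derivatives of order $\ell$ are $(s-\ell)$-H\"older with constant $1$. We observe $n\ge2$ independent copies of $(x,y)$, where $x\sim P$ takes values in $Q=[-1,1]^d$, $|y|\le1$, and $\E[y\mid x]=f(x)$ with $f\in\Hs$.
\end{assumption}

A \emph{model} $\M$ is a set of pairs $(f,P)$. Its minimax risk is
\[
R_n(\M)=\inf_{\hat f}\ \sup\ \E\norm{\hat f-f}_{L^2(P)}^2,
\]
where the supremum is over $(f,P)\in\M$ and all compatible laws of $y$. Our models involve a fiber size $\tau\in(0,1/2]$ and a bound $\Lambda\ge2$. Unless stated otherwise, positive constants $c,C$ depend only on $d,s,\tau,\Lambda$ and on the template $\phi$ introduced below. A \emph{flat} is an affine subspace, and $B^j$ denotes a Euclidean ball in $\R^j$.

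Each upper bound comes from a finite sieve, chosen without knowledge of $f$ or $P$. We use the following standard fact (compare \citep[Lemma~4]{hammond}).

\begin{lemma}[Least squares over a sieve]
\label{lem:sieve}
Let $G$ be a finite set of Borel functions bounded by $1$. The least-squares estimator over $G$ satisfies
\[
\E\norm{\hat f-f}_{L^2(P)}^2\le 3\min_{\tilde f\in G}\norm{\tilde f-f}_{L^2(P)}^2+\frac{C\log(2|G|)}{n},
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
The excess loss $X=(\tilde f(x)-y)^2-(f(x)-y)^2$ satisfies $|X|\le4$, $\E X=\norm{\tilde f-f}^2_{L^2(P)}$ and $\E X^2\le16\,\E X$. Apply Bernstein's inequality and a union bound. With probability at least $1-\exp(-t)$, for every $\tilde f\in G$ the sample mean of $X$ is within $\frac12\E X+C(\log(2|G|)+t)/n$ of $\E X$. Compare $\hat f$ with the best element of $G$ and integrate over $t$.
\end{proof}

Two of our sieves describe $f$ by listing a few sets on which it is constant. A \emph{template} is a $C^1$ map $\phi$ from a neighborhood of the closed unit ball of $\R^m$ into some $\R^q$. For $A\in\R^{d\times q}$ write
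\[
F_A=\{A\phi(v):|v|\le1\}.
\]
The template $\phi(v)=(1,v)$ gives flat discs.

\begin{lemma}[Sieves of fiber records]
\label{lem:records}
Fix a template, a bounded set $\mathcal A$ of matrices, and $0<\delta\le1/2$. There are sets $G_T\subset\Hs$, $T\ge1$, with $\log|G_T|\le CT\log(1/\delta)$ and the following property. If $f\in\Hs$ is constant on each of at most $T$ sets $F_A$ with $A\in\mathcal A$, then some $\tilde f\in G_T$ satisfies $|\tilde f-f|\le2\delta$ on their union. The constant also depends on the bound on $\mathcal A$.
\end{lemma}

\begin{proof}
Members of $\Hs$ are uniformly $\min(s,1)$-H\"older. So $\mathcal A$ has a net of size at most $\delta^{-C}$ such that rounding $A$ to the net changes $f'(A\phi(v))$ by at most $\delta/2$, for all $f'\in\Hs$ and $|v|\le1$. A \emph{record} is a net point $\tilde A$ together with a value $t\in\delta\Z\cap[-2,2]$. A function obeys the record if it is within $\delta$ of $t$ on $F_{\tilde A}$. For each list of at most $T$ records that some member of $\Hs$ obeys, put one such member in $G_T$.

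If $f$ is constant on $F_A$, rounding $A$ and the constant gives a record that $f$ obeys. Every member of $\Hs$ that obeys it is within $\delta+\delta/2+\delta/2$ of $f$ on $F_A$.
\end{proof}

\section{Model fibers and the intrinsic rate}

We begin with fibers that fill a neighborhood of the data. In the next definition, the derivative of $A$ must exist and be continuous, but no bound is placed on it.

\begin{definition}[Representation model]
\label{def:rep}
Fix a template $\phi$. A pair $(f,P)$ with $f\in\Hs$ belongs to $\M^{\rm rep}$ if there are an open set $U\subset\R^k$ and a $C^1$ map $A:U\to\R^{d\times q}$ such that the map $\Phi(u,v)=A(u)\phi(v)$, defined for $u\in U$ and $|v|<1$, satisfies:
\begin{enumerate}
\item[(i)] $f(\Phi(u,v))$ does not depend on $v$;
\item[(ii)] $\norm{A(u)}\le\Lambda$ and $|\Phi(u,v)-\Phi(u,v')|\ge\tau|v-v'|$;
\item[(iii)] every point of $\R^d$ has at most $\Lambda$ preimages, and every point within distance $\tau$ of $\supp P$ has at least one.
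\end{enumerate}
\end{definition}

When $\Phi$ is injective, this says that $f=g\circ h$, where $h(\Phi(u,v))=u$. Allowing overlaps and a disconnected $U$ accommodates an atlas. Possible fibers include flat discs, spherical caps, polynomial patches of bounded degree, and patches of orbits of a fixed matrix group acting in unknown affine coordinates. Finitely many such geometries are handled at once by concatenating their templates.

\begin{theorem}[Intrinsic rate for representations]
\label{thm:rep}
For every template and every $s>0$,
\[
R_n(\M^{\rm rep})\le C\Bigl(\frac{\log^2n}{n}\Bigr)^{\frac{2s}{2s+k}} .
\]
\end{theorem}

The reason is that a bundle of model fibers cannot be thick in one place and thin everywhere else.

\begin{lemma}[Spreading]
\label{lem:spreading}
Under (ii) and (iii) there is a probability measure $\mu$ on $U$ such that, for every open ball $Z$ of radius $w$ inside the image of $\Phi$,
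\[
\mu\{u:F_{A(u)}\cap Z\ne\emptyset\}\ge c\,w^k .
\]
\end{lemma}

\begin{proof}
Let $J=\det D\Phi$. The columns of $D\Phi$ are $\partial_{u_i}A(u)\,\phi(v)$ and $A(u)\,\partial_{v_j}\phi(v)$. For each $u$, therefore, $J(u,\cdot)$ lies in the span of the products of $d$ entries of $\phi$ and $D\phi$. This is a finite-dimensional space of continuous functions on the closed unit ball, and it depends only on $\phi$ and $d$. Its sup norm and its $L^1$ norm are equivalent, so
\[
\sup_v|J(u,v)|\le C\,W(u),\qquad W(u):=\int_{|v|<1}|J(u,v)|\,dv .
\]
The image of $\Phi$ is bounded by (ii). By the area formula and (iii), $\int_UW\le C$.

Let $U_Z$ be the set in the statement. For each $u$, the set of $v$ with $\Phi(u,v)\in Z$ has diameter at most $2w/\tau$. The area formula gives
\[
c\,w^d=\vol Z\le\int_{\Phi^{-1}(Z)}|J|\le C\,w^m\int_{U_Z}W .
\]
Take $\mu$ with density proportional to $W$.
\end{proof}

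\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Let $w$ be small and put $\delta=w^s$. Let $S$ be the $\tau/2$-neighborhood of $\supp P$, and take a maximal $w$-separated subset of $S$. The open balls of radius $w$ around its points lie in the image of $\Phi$, and there are at most $Cw^{-d}$ of them.

Draw $T$ fibers independently from $\mu$. The probability that some ball is missed is at most $Cw^{-d}\exp(-cTw^k)$. Hence there are $T\le Cw^{-k}\log(1/w)$ fibers whose union comes within $2w$ of every point of $S$.

By Lemma~\ref{lem:records}, some $\tilde f\in G_T$ is within $2\delta$ of $f$ on this union. A H\"older function that is small on a net is small between the points of the net. Precisely, Lemma~\ref{lem:sampling} in Appendix~\ref{app:rep} gives $|\tilde f-f|\le Cw^s$ on $\supp P$. By Lemma~\ref{lem:sieve}, the risk is at most
\[
Cw^{2s}+Cw^{-k}\log^2(1/w)/n .
\]
Take $w=(\log^2n/n)^{1/(2s+k)}$. Bounded values of $n$ are absorbed in the constant.
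\end{proof}

\begin{corollary}[Arbitrary feature maps with flat fibers]
\label{cor:flat}
Fix $\rho\in(0,1]$. Consider all pairs $(f,P)$ with $f\in\Hs$ such that $f=g\circ h$ on the open $\rho$-neighborhood of $\supp P$. Here $g$ is arbitrary, and $h$ is any $C^1$ submersion into a $k$-manifold such that each connected component of each level set lies in an $m$-flat. With constants depending only on $d,s,\rho$, the minimax risk of this model satisfies
\[
c\,n^{-\frac{2s}{2s+k}}\le R_n\le C\Bigl(\frac{\log^2n}{n}\Bigr)^{\frac{2s}{2s+k}} .
\]
\end{corollary}

\begin{proof}[Proof outline; details in Appendix~\ref{app:rep}]
Parameterizing the fibers by their intersections with finitely many coordinate slices verifies Definition~\ref{def:rep}. The lower bound already holds for functions of the first $k$ coordinates \citep{stone}; see Step~1 in the proof of Theorem~\ref{thm:lower}.
\end{proof}

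\begin{remark}[Nearest-point projections]
The projection onto a $C^2$ manifold is such a submersion inside the reach. Under the hypotheses of \citep[Theorem~2]{hammond}, the data lie within half the reach, and $f_0\circ\pi$ is of class $C^s$ on a slightly larger tube, with $s=\min(s_g,s_h)$. After a cutoff and a rescaling, Corollary~\ref{cor:flat} applies. Thus, at any fixed curvature and up to logarithms, $d$ can be replaced by $k$ in the power of $n$ in \eqref{eq:hammond}. The estimator does not know the manifold. Curvature affects the constant only through the reach and the H\"older norm of the target.
\end{remark}

\begin{remark}[Fibers that turn arbitrarily fast]
For any $C^1$ function $\vartheta$, the map $h(x)=(x_1,\,x_2+\vartheta(x_1)x_3)$ is a submersion of $\R^3$ whose fibers are lines. Where $\vartheta'\ne0$, no surface is normal to them. Let $\chi$ be a smooth bump supported in $[0,1]$, and let $\vartheta$ take the value $j\bmod2$ on $[2jw,(2j+1)w]$. Then
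\[
f(x)=c\,w^s\sum_j\chi(x_1/w-2j)\,\sin\bigl((x_2+\vartheta(x_1)x_3)/w\bigr)
\]
factors through $h$ and lies in $\Hs$ for every $w\le1$. Its fibers turn by $45$ degrees over a distance $w$. The corollary is uniform over such examples.
\end{remark}

\section{Local invariance and the doubled dimension}
\label{sec:upper}

We now remove the feature map. In the rest of the main text, $d\ge2k$.

\begin{definition}[Local invariance model]
\label{def:inv}
For $f\in\Hs$ and $\eps\ge0$, let $S(f;\tau,\eps)$ be the set of $x\in Q$ for which some $m$-dimensional linear subspace $V$ satisfies
\[
|f(x+v)-f(x)|\le\eps\qquad\text{for all }v\in V\text{ with }|v|\le\tau .
\]
The model $\M^{\rm inv}_\eps$ consists of the pairs with $\supp P\subset S(f;\tau,\eps)$.
\end{definition}

The subspace may depend on $x$ in any way, and the discs may cross. Nothing is required at points outside the support of $P$.

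\begin{theorem}[Upper bound under local invariance]
\label{thm:upper}
For $0<\delta\le1$ there is a set $G$ of Borel functions bounded by $1$, with
\[
\log|G|\le C(d,s)\,\tau^{-(d-2k)}\,\delta^{-2k/s},
\]
such that each $f\in\Hs$ is within $2\delta+2\eps$ of some member of $G$ everywhere on $S(f;\tau,\eps)$. Consequently
\[
R_n(\M^{\rm inv}_\eps)\le C\Bigl(n^{-\frac{2s}{2s+2k}}+\min\bigl\{\eps^2,\,n^{-\frac{2s}{2s+d}}\bigr\}\Bigr).
\]
\end{theorem}

Divide each side of $Q$ into $\lceil2\sqrt d/\tau\rceil$ equal parts, so that the small cubes have diameter at most $\tau$. Let $\Sigma$ be the union of their $2k$-dimensional faces. It consists of at most $C(d)\tau^{-(d-2k)}$ coordinate slices of $Q$, each of dimension $2k$.

\begin{lemma}[The skeleton determines the target]
\label{lem:skeleton}
If $x\in S(f;\tau,\eps)\cap S(f';\tau,\eps)$, then
\[
|f(x)-f'(x)|\le2\eps+\sup_\Sigma|f-f'| .
\]
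\end{lemma}

\begin{proof}
Let $V,V'$ be subspaces for $f,f'$ at $x$. Then $W=V\cap V'$ has dimension at least $d-2k$. Intersect $x+W$ with a small cube containing $x$, and let $z$ be an extreme point of the intersection. The point $z$ lies in the relative interior of some face of the cube. If that face had dimension above $2k$, it would share a direction with $W$, and $z$ would not be extreme. So $z\in\Sigma$. Since $z-x\in V\cap V'$ and $|z-x|\le\tau$, both functions change by at most $\eps$ between $x$ and $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A H\"older ball of order $s$ on a $j$-dimensional cube has sup-norm entropy at most $C\delta^{-j/s}$ \citep[Theorem~2.7.1]{vdvw}. Apply this on each slice. We obtain $f_1,\dots,f_N\in\Hs$, with $\log N$ as stated, such that every member of $\Hs$ is within $\delta$ of some $f_i$ on $\Sigma$. For $x\in Q$ define
\[
\tilde f_i(x)=\sup\Bigl\{f'(x):\ f'\in\Hs,\ \sup_\Sigma|f'-f_i|\le\delta,\ x\in S(f';\tau,\eps)\Bigr\},
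\]
with value $-1$ if the set is empty. The Grassmannian is compact, and $\Hs$ is compact under locally uniform convergence. Hence $\tilde f_i$ is upper semicontinuous, and so Borel. Let $G=\{\tilde f_1,\dots,\tilde f_N\}$.

Suppose $\sup_\Sigma|f-f_i|\le\delta$ and $x\in S(f;\tau,\eps)$. Then $f$ competes in the supremum, and by Lemma~\ref{lem:skeleton} every competitor is within $2\eps+2\delta$ of $f$ at $x$. This proves the first claim. Lemma~\ref{lem:sieve} with $\delta=n^{-s/(2s+2k)}$ bounds the risk by $C(n^{-2s/(2s+2k)}+\eps^2)$. The same lemma, applied to a net of all of $\Hs$ on $Q$, bounds it by $Cn^{-2s/(2s+d)}$.
\end{proof}

\begin{remark}[Polynomial constants for long discs]
\label{rem:poly}
The proof of Lemma~\ref{lem:skeleton} works for any polytope of diameter at most $\tau$ that contains $x$. Suppose that $d>2k$, $\eps=0$, and the discs have radius $2d$. We may then use the single polytope $\{\norm{x}_1\le d\}$. It has at most $(2d)^{2k+1}$ faces of dimension $2k$. Each involves only $2k+1$ coordinates and contributes entropy $C(k,s)\,d^{2k}\delta^{-2k/s}$. The risk is then at most $C(k,s)\,(d^{4k+1}/n)^{2s/(2s+2k)}$.
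\end{remark}

\section{A target--representation separation}

The factor two arose from comparing two candidate targets, each with its own disc. We now show that the loss is real.

\begin{theorem}[Lower bound under local invariance]
\label{thm:lower}
Let $k_*=\max\{k,\,2k-\log_2k-4\}$. For every $s>0$ and $\eps\ge0$,
\[
R_n(\M^{\rm inv}_\eps)\ge c\Bigl(n^{-\frac{2s}{2s+k_*}}+\min\bigl\{\eps^2,\,n^{-\frac{2s}{2s+d}}\bigr\}\Bigr).
\]
The first term is a lower bound even if the target is constant on an entire $m$-flat through each data point.
\end{theorem}

We give every data point two flats. The first is used when its label is high, and the second when it is low. Flats of the same sign may cross freely. Only flats of opposite signs that belong to different points must be kept apart.

\begin{lemma}[From separated pairs to risk]
\label{lem:assouad}
Let $0<w\le1$. Let $F_i^+,F_i^-\subset\R^d$, $i\le N$, be nonempty closed sets with $\dist(F_i^+,F_j^-)\ge w$ for $i\ne j$. Put $\theta=c(d,s)w^s$, with $c(d,s)\le1/2$ small enough.
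\begin{enumerate}
\item[(i)] For each $\sigma\in\{+,-\}^N$ there is $f_\sigma\in\Hs$, with values in $[0,\theta]$, that equals $\theta\mathbf 1\{\sigma_i=+\}$ at all points within $w/4$ of $F_i^{\sigma_i}$.
\item[(ii)] Let $Z_i$ be a Borel set whose points are within $w/4$ of both $F_i^+$ and $F_i^-$. Suppose $P$ gives mass $\lambda/N$ to each $Z_i$, and gives its remaining mass to a set on which all $f_\sigma$ vanish. If $n\lambda w^{2s}\le N$, then the model $\{(f_\sigma,P)\}_\sigma$ has minimax risk at least $c\lambda w^{2s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take the indicator of the $w/2$-neighborhood of $\bigcup_{\sigma_i=+}F_i^+$. Convolve it with a standard mollifier of radius $w/8$, and multiply by $\theta$. The result has the stated values. Its derivatives of order $j\le\ell+1$ are bounded by $C\theta w^{-j}$, so it lies in $\Hs$.

(ii) This is Assouad's argument \citep{tsybakov}. The sets $Z_i$ are disjoint. Let $y\in\{-1,1\}$ have conditional mean $f_\sigma(x)$. The Kullback--Leibler divergence from a sign of mean $\theta$ to a sign of mean $0$ is at most $\theta^2$. So two sample laws that differ only in $\sigma_i$ have divergence at most $n\lambda\theta^2/N\le1$, and total variation distance at most $2^{-1/2}$. For any $\hat f$,
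\[
\int_{Z_i}\bigl((\hat f-\theta)^2+\hat f^{\,2}\bigr)\,dP\ge\frac{\lambda\theta^2}{2N}.
\]
Averaging over $\sigma$ and summing over $i$ bounds the risk below by $(1-2^{-1/2})\lambda\theta^2/4$.
\end{proof}

Parallel flats of codimension $k$ give about $w^{-k}$ separated pairs. The next construction gives nearly the square of this number.

\begin{proposition}[Nested saddles]
\label{prop:saddles}
Let $k\ge2$, and put
\[
r=\lceil\log_2k\rceil,\qquad k_0=k-r,\qquad d_0=2k-r,\qquad e=d_0-2-(k_0-1)2^{1-r}.
\]
For all small $w>0$ there are at least $c\,w^{-e}$ points $p\in[-\frac13,\frac13]^{d_0}$, each lying on two flats $L_p^+,L_p^-\subset\R^{d_0}$ of codimension $k$, such that
\[
\dist(L_p^+,L_{p'}^-)\ge w\qquad\text{whenever }p\ne p'.
\]
Moreover $e\ge d_0-4$ and $e\ge2k-\log_2k-4$.
\end{proposition}

\begin{proof}
Write points of $\R^{d_0}$ as $(a,b,z)\in\R^{k_0}\times\R^{k_0}\times\R^r$, and put $\zeta=(a,b)$. The flats tangent to the saddle $z_1=|a|^2-|b|^2$ in the $a$-directions lie below it, and those tangent in the $b$-directions lie above it. This separates pairs whose base points are at distance of order $\sqrt w$ or more. Each further coordinate $z_j$ carries a more sharply curved saddle, which separates the pairs at the next scale.

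\emph{Step 1: the points.} Let $\omega=8w$ and $\rho_j=\omega^{1-2^{-j}}$ for $0\le j\le r$. Then $\rho_0=1$ and
\[
\rho_j^2/\rho_{j-1}=\omega .
\]
For small $w$ we also have $\omega\le\rho_j\le\rho_{j-1}/2$. For each $j=1,\dots,r$ choose digits
\[
\gamma_j\in\rho_j\Z^{2k_0}\ \text{ with }|\gamma_j|\le\rho_{j-1}/8,
\qquad
\xi_j\in\rho_{j-1}\Z\cap[0,\tfrac14].
\]
Define the tails $\zeta^{(j)}=(a^{(j)},b^{(j)})=\sum_{i\ge j}\gamma_i$. They satisfy $|\zeta^{(j)}|\le\rho_{j-1}/4$ for $1\le j\le r+1$. The digits determine the point $p=(a,b,z)$ with
\[
(a,b)=\zeta^{(1)},\qquad z_j=\xi_j+\frac{|a^{(j)}|^2-|b^{(j)}|^2}{\rho_{j-1}} .
\]
All its coordinates are at most $5/16$ in absolute value.

\emph{Step 2: the flats.} Put $\alpha_j=2a^{(j)}/\rho_{j-1}$ and $\beta_j=-2b^{(j)}/\rho_{j-1}$. Both have norm at most $1/2$. Define
\begin{align*}
L_p^+&=\bigl\{\bigl(a+t,\ b,\ (z_j+\ip{\alpha_j}{t})_{j\le r}\bigr):t\in\R^{k_0}\bigr\},\\
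L_p^-&=\bigl\{\bigl(a,\ b+t,\ (z_j+\ip{\beta_j}{t})_{j\le r}\bigr):t\in\R^{k_0}\bigr\}.
\end{align*}
Their codimension is $d_0-k_0=k$.

\emph{Step 3: separation.} Take two different digit strings, and mark the second by primes. Let $j$ be the first index with $(\gamma_j,\xi_j)\ne(\gamma_j',\xi_j')$. Then $\zeta-\zeta'=\zeta^{(j)}-\zeta'^{(j)}$. The linear functional
\[
\psi(\tilde a,\tilde b,\tilde z)=\tilde z_j-\ip{\alpha_j}{\tilde a}-\ip{\beta_j'}{\tilde b}
\]
has norm at most $2$. It is constant on $L_p^+$ and constant on $L_{p'}^-$. Expanding the squares gives
\[
\psi(p)-\psi(p')=\xi_j-\xi_j'-\frac{|\zeta-\zeta'|^2}{\rho_{j-1}} .
\]
If $\xi_j\ne\xi_j'$, use $|\zeta-\zeta'|\le\rho_{j-1}/2$. The difference is then at least $\frac34\rho_{j-1}\ge\omega/4$ in absolute value. Otherwise $\gamma_j\ne\gamma_j'$, so $|\zeta-\zeta'|\ge\rho_j-2(\rho_j/4)=\rho_j/2$. The difference is then at least $\rho_j^2/(4\rho_{j-1})=\omega/4$ in absolute value. In both cases $\dist(L_p^+,L_{p'}^-)\ge\omega/8=w$. In particular, different strings give different points.

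\emph{Step 4: counting.} The number of strings is at least
\[
c\prod_{j=1}^r\Bigl(\frac{\rho_{j-1}}{\rho_j}\Bigr)^{2k_0}\frac1{\rho_{j-1}}
=c\,\omega^{-2k_0(1-2^{-r})-(r-2+2^{1-r})}=c\,\omega^{-e}.
\]
Since $k2^{1-r}\le2$, we have $e\ge d_0-4$. Finally let $t=r-\log_2k\in[0,1)$. Convexity gives $t+2^{1-t}\le2$, so
\[
e\ge2k-2-(r+k2^{1-r})\ge2k-\log_2k-4. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:assouad} three times with $\lambda=1$. Each time, $P$ is uniform on finitely many points of $Q$, one in each $F_p^+\cap F_p^-$.

\emph{Step 1.} Let $F_p^\pm=\{p\}\times\R^m$, with $p\in w\Z^k\cap[-\frac12,\frac12]^k$. The functions $f_\sigma$ then depend only on the first $k$ coordinates. Taking $w=cn^{-1/(2s+k)}$ gives the lower bound $cn^{-2s/(2s+k)}$.

\emph{Step 2.} For $k\ge2$, let $F_p^\pm=L_p^\pm\times\R^{d-d_0}$. These are $m$-flats, and $f_\sigma$ is constant on $F_p^{\sigma_p}$. Hence $(f_\sigma,P)\in\M_0^{\rm inv}$. Taking $w=cn^{-1/(2s+e)}$ gives the lower bound $cn^{-2s/(2s+e)}$.

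\emph{Step 3.} For $\eps>0$, let $F_p^\pm=\{p\}$, with $p\in w\Z^d\cap Q$ and $w=c\min\{\eps^{1/s},n^{-1/(2s+d)}\}$. Each $f_\sigma$ takes values in $[0,\eps]$, so $S(f_\sigma;\tau,\eps)=Q$. This gives the second term.
\end{proof}

\begin{remark}[Disjointness does not help]
Move each point $p$, together with its flats, by less than $w/4$, so that all the $a$-components are distinct and all the $b$-components are distinct. The flats selected by any $\sigma$ are then pairwise disjoint, and $f_\sigma$ is still constant on each. So the lower bound also holds for disjoint flats. What Theorem~\ref{thm:rep} uses in addition is that fibers also pass through the points between the data.
\end{remark}

\section{Designs that spread along the fibers}

The designs in the last proof concentrate at special points of their flats. In many applications the data vary freely in the irrelevant directions. We model this by a bound on the density along the discs.

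\begin{definition}[Spread designs]
Let $\mathcal D_f$ be the set of flat $m$-discs of radius $\tau$, centered in $Q$, on which $f$ is constant. The model $\M^{\rm spr}$ consists of the pairs in $\M_0^{\rm inv}$ such that
\[
P\le\Lambda\int\Unif(F)\,d\mu(F)
\]
for some probability measure $\mu$ on $\mathcal D_f$.
\end{definition}

\begin{theorem}[A transition in the smoothness]
\label{thm:spread}
For every $s>0$,
\[
c\Bigl(n^{-\frac{2s}{2s+k}}+n^{-\frac{2s+k}{2s+k+k_*}}\Bigr)
\le R_n(\M^{\rm spr})\le
C\log^3n\,\Bigl(n^{-\frac{2s}{2s+k}}+n^{-\frac{2s+k}{2s+3k}}\Bigr).
\]
In particular, the rate is intrinsic up to logarithms if $s\le k/2$. It is polynomially slower if $k\ge7$ and $s>k^2/(2(k_*-k))$, a threshold equal to $k/2+O(\log k)$.
\end{theorem}

\begin{proof}[Proof outline; details in Appendix~\ref{app:spread}]
We build a list of discs greedily. A disc is added whenever the current approximation errs by more than $t$ on a fraction $\delta^2/t^2$ of it. Slicing by a $k$-flat shows that this happens at most about $t^{2-k/s}\delta^{-2}$ times. For $s\le k/2$, small errors dominate this count, and it is intrinsic. For $s>k/2$, rare large errors dominate, and we cap them with Theorem~\ref{thm:upper}. The lower bound places mass of order $w^{k_0}$ near the points of Proposition~\ref{prop:saddles}.
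\end{proof}

\section{Fiber curvature and the ambient term}

Finally we let the discs of Definition~\ref{def:inv} bend. For $0<\kappa\le1$, let $\M_\kappa^{\rm cur}$ consist of the pairs $(f,P)$, $f\in\Hs$, such that at each $x\in\supp P$ some $m$-dimensional subspace $V$ satisfies
\[
\dist\bigl(x+v,\ \{f=f(x)\}\bigr)\le\kappa|v|^2\qquad\text{for all }v\in V\text{ with }|v|\le\tau .
\]

\begin{theorem}[Curved local invariance]
\label{thm:curved}
Let $s\le1$ and $d_*=\max\{\frac{d-1}2,\ \frac d2+k-\frac12\log_2k-6\}$. Then
\[
c(\kappa)\,n^{-\frac{2s}{2s+d_*}}\le R_n(\M_\kappa^{\rm cur})\le
C\biggl(n^{-\frac{2s}{2s+2k}}+\Bigl(\frac{\kappa^{d/2-k}}{n}\Bigr)^{\frac{2s}{2s+d/2+k}}\biggr),
\]
where $C$ does not depend on $\kappa$.
\end{theorem}

\begin{proof}
For $w\le1$ put $\tau'=\min\{\tau,\sqrt{w/\kappa}\}$. Since $s\le1$, we have $\supp P\subset S(f;\tau',w^s)$. Theorem~\ref{thm:upper} with $\delta=w^s$, and Lemma~\ref{lem:sieve}, bound the risk by
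\[
Cw^{2s}+Cw^{-2k}\bigl(1+(\kappa/w)^{d/2-k}\bigr)/n .
\]
Take for $w$ the larger of $n^{-1/(2s+2k)}$ and $(\kappa^{d/2-k}/n)^{1/(2s+d/2+k)}$.

For the lower bound, first work in $\R^j$ with $j\ge2$, and put $R=1/\kappa$. Let $t$ range over a grid of spacing $\sqrt{5Rw}$ in $[-1,1]^{j-1}$. Let $O_t^\pm$ be the sphere of radius $R$ with center $(t,\pm R)$. Both spheres pass through $(t,0)$, and for $t\ne t'$,
\[
\dist(O_t^+,O_{t'}^-)=\sqrt{4R^2+|t-t'|^2}-2R\ge w .
\]
A tangent displacement $v$ moves a point at most $\kappa|v|^2$ away from its sphere. With $j=d$, we thus have $c(\kappa)w^{-(d-1)/2}$ admissible separated pairs.

For $k\ge3$, apply Proposition~\ref{prop:saddles} with $k-1$ in place of $k$, and take $j=d-d_0$. The products $L_p^\pm\times O_t^\pm$ have codimension $k$, satisfy the same curvature bound, and form separated pairs. Their number is at least $c(\kappa)w^{-e'}$, where
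\[
e'=e+\frac{d-d_0-1}2\ge\frac{d+d_0-9}{2}\ge\frac d2+k-\frac12\log_2k-6 .
\]
In both cases, apply Lemma~\ref{lem:assouad} as in the proof of Theorem~\ref{thm:lower}.
\end{proof}

Spheres show the separation between targets and representations at its largest. If a target is constant on a family of spherical caps of codimension one that fills a neighborhood of the data as in Definition~\ref{def:rep}, the effective dimension is at most $1$. If it is only constant on a sphere through each data point, the effective dimension is at least $(d-1)/2$.

\section{Related work}

\paragraph{Compositional regression.}
For general smooth inner maps, minimax rates retain a $d$-dimensional term \citep{jlt,schmidt}; see \citep{saidi} for a recent local estimator. \citet{hammond} makes that term proportional to a power of the distance from linearity. Theorem~\ref{thm:rep} restricts the shape of each fiber instead, and imposes smoothness only on the composite.

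\paragraph{Projection models.}
\citet{cloninger} point to local invariance as the cause of dimension reduction in projection models. Our results measure how far that explanation extends. The estimators of \citep{wu-curve,wu-manifold} run in polynomial time and have constants polynomial in $d$, under conditions on the link and the design. In those respects they are stronger than ours.

\paragraph{Learning with invariances.}
The gain from a known group action is quantified in \citep{bietti,tahmasebi}. Tangent propagation and its descendants use local invariance directions that are given or estimated \citep{simard,rifai}. Definition~\ref{def:inv} assumes only that such directions exist.

\paragraph{Incidence geometry.}
Proposition~\ref{prop:saddles} is a two-sided version, in higher codimension, of the minimal distance problem of \citet{cpz}. There each point carries one line, which must avoid the other points. Large configurations for that problem come from a multiscale construction \citep{logunov} and from tangents to parabolas and other algebraic hypersurfaces \citep{hpvz,pohoata}. We borrow the use of tangents to quadrics, but our proof needs no arithmetic.

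\paragraph{Other tools.}
Lemma~\ref{lem:spreading} adapts the observation, familiar from the Kakeya problem, that the Jacobian of a family of lines is polynomial along each line; see for example \citep{katz}. The doubling in Lemma~\ref{lem:skeleton} parallels the fact that a difference of $k$-sparse vectors is $2k$-sparse \citep{donoho}. Lemma~\ref{lem:sampling} is a standard sampling inequality \citep{nww}. Lemma~\ref{lem:triangular} is a bound of eluder-dimension type \citep{russo}.

\section{Conclusion}

Constancy on flat discs of codimension $k$ removes the ambient dimension from the exponent of the minimax rate, with no assumption on how the discs vary. If they are the fibers of a representation, the effective dimension is $k$. If they are available only at the data points, it is $(2-o(1))k$ as $k$ grows. Spreading the data along the discs repairs this loss up to smoothness about $k/2$. Bending them brings back half of the ambient dimension.

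\section*{Limitations}

The exponent in Corollary~\ref{cor:flat} is exact, as is the one in Theorem~\ref{thm:spread} for $s\le k/2$. The other effective dimensions are determined only up to an additive $O(1+\log k)$. In particular, Theorem~\ref{thm:lower} separates $\M^{\rm inv}_0$ from the intrinsic rate only for $k\ge7$. We do not know whether the effective dimension is $k$ when every point of an open set has a disc but the discs do not form a fibration. Our bound in that case is $2k$. The sieves are not practical algorithms, and they use $s$, $k$ and $\tau$. Outside Remark~\ref{rem:poly}, we do not control the growth of the constants with $d$.

\begin{thebibliography}{99}

\bibitem[Bietti et~al.(2021)]{bietti}
A.~Bietti, L.~Venturi, and J.~Bruna. On the sample complexity of learning under geometric stability. In \emph{NeurIPS}, 2021.

\bibitem[Cloninger and Klock(2021)]{cloninger}
A.~Cloninger and T.~Klock. A deep network construction that adapts to intrinsic dimensionality beyond the domain. \emph{Neural Networks}, 141, 2021. arXiv:2008.02545.

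\bibitem[Cohen et~al.(2025)]{cpz}
A.~Cohen, C.~Pohoata, and D.~Zakharov. Lower bounds for incidences. \emph{Invent. Math.}, 2025.

\bibitem[Donoho and Elad(2003)]{donoho}
D.~Donoho and M.~Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. \emph{Proc. Natl. Acad. Sci. USA}, 100, 2003.

\bibitem[Hammond(2026)]{hammond}
C.~Hammond. Geometric stability and sample complexity for compositional function priors. arXiv:2611.19523, 2026.

\bibitem[Hunter et~al.(2026)]{hpvz}
Z.~Hunter, C.~Pohoata, J.~Verstraete, and S.~Zhang. Large point-line matchings and small Nikodym sets. arXiv:2601.19879, 2026.

\bibitem[Juditsky et~al.(2009)]{jlt}
A.~Juditsky, O.~Lepski, and A.~Tsybakov. Nonparametric estimation of composite functions. \emph{Ann. Statist.}, 37, 2009.

\bibitem[Katz and Rogers(2018)]{katz}
N.~H. Katz and K.~M. Rogers. On the polynomial Wolff axioms. \emph{Geom. Funct. Anal.}, 28, 2018.

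\bibitem[Logunov and Zakharov(2025)]{logunov}
A.~Logunov and D.~Zakharov. A fractal-like configuration of point-line pairs for the minimal distance problem. Preprint, 2025.

\bibitem[Narcowich et~al.(2005)]{nww}
F.~Narcowich, J.~Ward, and H.~Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.}, 74, 2005.

\bibitem[Pohoata(2026)]{pohoata}
C.~Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422, 2026.

\bibitem[Rifai et~al.(2011)]{rifai}
S.~Rifai, Y.~Dauphin, P.~Vincent, Y.~Bengio, and X.~Muller. The manifold tangent classifier. In \emph{NeurIPS}, 2011.

\bibitem[Russo and Van~Roy(2013)]{russo}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.

\bibitem[Saidi and Kuchibhotla(2026)]{saidi}
T.~L. Saidi and A.~Kuchibhotla. Locally linear generalized single index regression. arXiv:2611.22011, 2026.

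\bibitem[Schmidt-Hieber(2020)]{schmidt}
J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48, 2020.

\bibitem[Simard et~al.(1991)]{simard}
P.~Simard, B.~Victorri, Y.~LeCun, and J.~Denker. Tangent Prop: a formalism for specifying selected invariances in an adaptive network. In \emph{NeurIPS}, 1991.

\bibitem[Stone(1982)]{stone}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.

\bibitem[Tahmasebi and Jegelka(2023)]{tahmasebi}
B.~Tahmasebi and S.~Jegelka. The exact sample complexity gain from invariances for kernel regression. In \emph{NeurIPS}, 2023.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[van~der Vaart and Wellner(1996)]{vdvw}
A.~van~der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

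\bibitem[Wu and Maggioni(2024)]{wu-curve}
Y.~Wu and M.~Maggioni. Conditional regression for the nonlinear single-variable model. arXiv:2411.09686, 2024.

\bibitem[Wu and Maggioni(2026)]{wu-manifold}
Y.~Wu and M.~Maggioni. The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275, 2026.

\end{thebibliography}

\appendix

\section{Details for Theorem~\ref{thm:rep} and Corollary~\ref{cor:flat}}
\label{app:rep}

\begin{lemma}[Sampling inequality]
\label{lem:sampling}
There is $K=K(d,s)$ with the following property. Let $\Delta\in2\Hs$ satisfy $|\Delta|\le2\delta$ on a set that comes within $2w$ of every point of $B^d(x,Kw)$. Then $|\Delta(x)|\le C(\delta+w^s)$.
\end{lemma}

\begin{proof}
Let $p$ be the Taylor polynomial of $\Delta$ at $x$ of degree $\ell$, and let $M$ be the supremum of $|p|$ on $B^d(x,Kw)$. On the ball of twice that radius, $|\Delta-p|\le C(Kw)^s$. On the same ball, $|\nabla p|\le C_1M/(Kw)$ with $C_1=C_1(d,s)$, by scaling and equivalence of norms on polynomials. For $K\ge2$ it follows that
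\[
M\le2\delta+C(Kw)^s+2C_1M/K .
\]
Take $K=4C_1+2$, and note that $|\Delta(x)|\le M$.
\end{proof}

In the proof of Theorem~\ref{thm:rep}, the lemma applies at every $x\in\supp P$ once $Kw\le\tau/2$.

\begin{proof}[Proof of the upper bound in Corollary~\ref{cor:flat}]
Fix $x^0\in\supp P$, and let $\mathcal B$ be the open ball of radius $\rho$ about it. For $x\in\mathcal B$, let $L_x$ be the flat containing the component of the level set through $x$. That component is an $m$-manifold and is closed in the domain of $h$. Its trace on the connected set $L_x\cap\mathcal B$ is therefore open and closed, so it contains $L_x\cap\mathcal B$. In particular, two of these flats that meet in $\mathcal B$ coincide. The direction of $L_x$ is $\ker Dh(x)$, which is continuous in $x$.

\emph{Step 1: charts.} For a set $I$ of $m$ coordinates, let $\Pi_I=\{x:x_I=x^0_I\}$. Let $U_I$ be the set of $u\in\Pi_I$ with $|u-x^0|<\rho/2$ such that $L_u=u+E(u)\R^m$, where the $d\times m$ matrix $E(u)$ is the identity on the rows $I$ and has all entries below $2$ in absolute value. The set $U_I$ is open in $\Pi_I\cong\R^k$, and $E$ is continuous on it. Put $\rho'=\rho/(4d)$ and
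\[
\Phi(u,v)=u+\rho'E(u)v .
\]
For $|v|\le1$ these points lie in $\mathcal B$, because $\norm{E(u)}\le2d$. The map $\Phi$ is injective, since each $L_u$ meets $\Pi_I$ once. Also $f(\Phi(u,v))=f(u)$, and $|\Phi(u,v)-\Phi(u,v')|\ge\rho'|v-v'|$.

\emph{Step 2: differentiability.} Let $v$ be a standard basis vector. The point $\Phi(u,v)$ depends continuously on $u$, lies in a fixed translate of $\Pi_I$, and satisfies $h(\Phi(u,v))=h(u)$. The translate is transversal to $\ker Dh$ at that point, so the restriction of $h$ to it is a local $C^1$ diffeomorphism. Hence $\Phi(u,v)$ is $C^1$ in $u$, and so is $E$.

\emph{Step 3: covering.} Let $|x-x^0|<\rho'$. Choose $I$ to maximize the absolute value of the corresponding $m\times m$ minor of a basis for the direction of $L_x$. By Cramer's rule, the matrix $E$ for this $I$ has entries at most $1$ in absolute value. The flat $L_x$ meets $\Pi_I$ at $u=x+E(x_I^0-x_I)$, and $|u-x^0|<(1+d)\rho'\le\rho/2$. So $u\in U_I$ and $x=\Phi(u,(x_I-x_I^0)/\rho')$.

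Now let $x^0$ range over a maximal $\rho'/3$-separated subset of $\supp P$, and let $U$ be a disjoint union of copies of all the sets $U_I$. Definition~\ref{def:rep} holds with $\phi(v)=(1,v)$, $\tau=\rho'/3$ and $\Lambda=C(d,\rho)$.
\end{proof}

\section{Details for Theorem~\ref{thm:spread}}
\label{app:spread}

\begin{lemma}[Triangular systems]
\label{lem:triangular}
There is $\alpha=\alpha(k,s)\in(0,1/2)$ with the following property. Let $0<t\le2$, and let $x_1,\dots,x_J\in[-2,2]^d$ lie in one $k$-flat parallel to the coordinate axes. Suppose $\Delta_1,\dots,\Delta_J\in2\Hs$ satisfy
\[
|\Delta_i(x_i)|>t,\qquad|\Delta_i(x_j)|\le\alpha t\quad\text{for }j<i .
\]
Then $J\le Ct^{-k/s}\log(4/t)$.
\end{lemma}

\begin{proof}
Restrict all functions to the flat. Let $\nu=\binom{k+\ell}{k}$ and $\alpha=2^{-\nu}/18$. Partition $[-2,2]^k$ into at most $Ct^{-k/s}$ cubes of side at most $1$, on each of which every $\Delta_i$ is within $\alpha t$ of its Taylor polynomial at the center. It suffices to bound the number of points in one cube. Renumber these points, keeping their order.

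The Taylor polynomials $p_i$ have coefficients in $[-2,2]$. They satisfy $|p_i(x_i)|\ge t/2$ and $|p_i(x_j)|\le2\alpha t$ for $j<i$. Let $K_i\subset[-2,2]^\nu$ be the symmetric convex body of polynomials $p$ with $|p(x_j)|\le2\alpha t$ for all $j<i$. Then $p_i\in K_i$ and $K_{i+1}\subset K_i$. The sets
\[
\tfrac12(K_{i+1}+\eta p_i),\qquad\eta\in9\alpha\Z\cap[0,1],
\]
lie in $K_i$. They are disjoint, as evaluation at $x_i$ shows. Hence
\[
\vol K_i\ge\frac{2^{-\nu}}{9\alpha}\vol K_{i+1}=2\vol K_{i+1}.
\]
Every $K_i$ contains $[-\alpha t/\nu,\alpha t/\nu]^\nu$. So the cube holds at most $C\log(4/t)$ of the points.
\end{proof}

\paragraph{Upper bound.}
Let $\delta$ be small and put $\theta=\delta^{2s/(2s+k)}\in[\delta,1]$. Call $t$ a \emph{threshold} if $t=2^j\cdot2\delta/\alpha$ for an integer $j\ge0$ and $t\le2\theta$. There are at most $C\log(1/\delta)$ thresholds. We use Lemma~\ref{lem:records} for flat discs of radius $\tau$ centered in $Q$.

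\emph{Step 1: the greedy list.} Start with the empty list of discs and $\tilde f=0$. Suppose that there are a disc $F\in\mathcal D_f$ and a threshold $t$ with
\begin{equation}
\Unif(F)\{|\tilde f-f|>t\}>\delta^2/t^2 .
\label{eq:bad}
\end{equation}
Append $F$ to the list. Replace $\tilde f$ by the function that Lemma~\ref{lem:records} gives for the new list, and repeat.

\emph{Step 2: counting the steps.} Consider $T_t$ steps that use the same threshold $t$. Let $F_i$ be the disc of the $i$th such step, and let $\Delta_i=\tilde f-f$ be the error just before it. Then $|\Delta_i|\le2\delta\le\alpha t$ on $F_j$ for $j<i$. The set $E_i=\{x\in F_i:|\Delta_i(x)|>t\}$ has $m$-volume at least $c\delta^2/t^2$.

By the Cauchy--Binet formula, some projection onto $m$ coordinates has Jacobian at least $\binom dm^{-1/2}$ on $F_i$. So, for one fixed such projection, the images of the $E_i$ have total volume at least $cT_t\delta^2/t^2$. They lie in $[-2,2]^m$, and hence some point belongs to at least $cT_t\delta^2/t^2$ of them. Its preimage is a $k$-flat that contains a point of each corresponding $E_i$. Lemma~\ref{lem:triangular} gives
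\[
T_t\le C\,t^{2-k/s}\delta^{-2}\log(1/\delta).
\]
The procedure therefore stops after at most
\[
T=\Bigl\lceil C\log^2(1/\delta)\,\bigl(\delta^{-k/s}+\theta^{2-k/s}\delta^{-2}\bigr)\Bigr\rceil
\]
steps. Its output lies in $G'=\{0\}\cup G_1\cup\dots\cup G_T$, and $\log|G'|\le CT\log(1/\delta)$.

\emph{Step 3: capping the error.} Theorem~\ref{thm:upper} gives a set $G''$, with $\log|G''|\le C\theta^{-2k/s}$, that contains a function $\bar f$ with $|\bar f-f|\le\theta$ on $\supp P$. Let $f^\circ$ be $\tilde f$ clipped pointwise to $[\bar f-\theta,\bar f+\theta]$. It lies between $\tilde f$ and $\bar f$, so it is bounded by $1$. On $\supp P$,
\[
|f^\circ-f|^2\le\min\{|\tilde f-f|,2\theta\}^2\le(2\delta/\alpha)^2+\sum_t4t^2\,\mathbf 1\{|\tilde f-f|>t\},
\]
where the sum is over thresholds. At termination, \eqref{eq:bad} fails for every disc and every threshold. The spread condition then gives $P\{|\tilde f-f|>t\}\le\Lambda\delta^2/t^2$. Hence $\norm{f^\circ-f}^2_{L^2(P)}\le C\delta^2\log(1/\delta)$.

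\emph{Step 4: the rate.} Apply Lemma~\ref{lem:sieve} to all the clipped functions formed from $G'\times G''$. This sieve does not depend on $f$ or $P$. Since $\theta^{2-k/s}\delta^{-2}=\theta^{-2k/s}=\delta^{-4k/(2s+k)}$, the risk is at most
\[
C\log^3(1/\delta)\Bigl(\delta^2+\frac{\delta^{-k/s}+\delta^{-4k/(2s+k)}}{n}\Bigr).
\]
Take for $\delta^2$ the larger of $n^{-2s/(2s+k)}$ and $n^{-(2s+k)/(2s+3k)}$. The first is the larger exactly when $s\le k/2$.

\paragraph{Lower bound.}
For the first term, use the parallel flats of Step~1 in the proof of Theorem~\ref{thm:lower}. Let $P$ be uniform on the union of the sets $Z_p=\{p\}\times B^m(0,\tau)$. This is a mixture of uniform measures on discs of $\mathcal D_{f_\sigma}$, so Lemma~\ref{lem:assouad} gives $cn^{-2s/(2s+k)}$. If $k_*=k$, the second term is smaller than the first, and we are done.

Otherwise use the flats $F_p^\pm=L_p^\pm\times\R^{d-d_0}$, with $w\le\tau$. Set aside one point $p_0$, and apply Lemma~\ref{lem:assouad} to the remaining $N\ge cw^{-e}$ pairs. The functions $f_\sigma$ constructed there vanish on $F_{p_0}^-$, because this flat is at distance at least $w$ from all the remaining $F_p^+$. Let $P_1$ be uniform on the disc of radius $\tau$ about $(p_0,0)$ in $F_{p_0}^-$. Put
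\[
Z_p=B^{d_0}(p,w/4)\times B^{d-d_0}(0,\tau/2),\qquad
P=\frac\lambda N\sum_{p\ne p_0}\Unif(Z_p)+(1-\lambda)P_1 ,
\]
where $\lambda=cw^{k_0}$. The support of $P$ lies in $Q$. Each of its points lies on an $m$-flat on which $f_\sigma$ is constant, so $(f_\sigma,P)\in\M_0^{\rm inv}$.

To check the spread condition, take the disc of radius $\tau$ about $(p,0)$ in $F_p^{\sigma_p}$. Translate it by a uniformly random normal vector of length at most $w/4$. The result belongs to $\mathcal D_{f_\sigma}$. The corresponding mixture is uniform on a cylinder of volume at most $Cw^k$ that contains $Z_p$. Since $\vol Z_p\ge cw^{d_0}=cw^{k+k_0}$, this mixture dominates $\lambda\Unif(Z_p)$ when the constant in $\lambda$ is small. Average these mixtures over $p$, and give the average and $P_1$ weight $1/2$ each. This verifies the spread condition with constant $2\le\Lambda$.

Finally take $w=cn^{-1/(2s+k_0+e)}$, so that $n\lambda w^{2s}\le N$. Lemma~\ref{lem:assouad} gives
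\[
R_n(\M^{\rm spr})\ge c\,n^{-\frac{2s+k_0}{2s+k_0+e}}\ge c\,n^{-\frac{2s+k}{2s+k+k_*}},
\]
because $k_0\le k$ and $e\ge k_*$. This is polynomially larger than $n^{-2s/(2s+k)}$ exactly when $2s(k_*-k)>k^2$. \hfill$\square$

\end{document}
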